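\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide,mathtools,amssymb,algorithm,algpseudocode}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Tt}{\widetilde{\mathcal T}}

\title[Outlier-Free PinT Preconditioners for Oseen Control]{Outlier-Free Parallel-in-Time Preconditioners for Oseen Control Problems with Time-Dependent Winds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct parallel-in-time preconditioners for the backward Euler discretization of distributed Stokes and Oseen control problems. Assuming that the stationary subproblems are solved exactly, we bound every eigenvalue of the preconditioned system. The interval bounds of Heinzelreiter and Pearson concern Stokes flow and allow $4n_v$ outliers, where $n_v$ is the number of velocity unknowns per timestep. We obtain the same intervals, without outliers, for every stationary wind. Our main result treats time-dependent winds: all eigenvalues have modulus in $[1/(40R),4/3]$, where $R\ge1$ measures the variation of the wind in time. For a fixed regularization parameter and a wind that is Lipschitz in time, $R=O(\nu^{-1/4})$ as the viscosity $\nu$ tends to zero, uniformly in the mesh, the timestep, and the time horizon. MINRES then reaches accuracy $\varepsilon$ in $O(R\log(1/\varepsilon))$ parallel rounds of stationary solves. For small timesteps and long enough horizons we prove a matching lower bound. It holds over the matrices satisfying our algebraic hypotheses, for all linear-span methods in which each solve uses the wind of a single timestep.
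\end{abstract}

\maketitle

\section{Introduction}
The optimal control of an incompressible flow leads to a state equation that runs forward in time, coupled to an adjoint equation that runs backward. After discretization all timesteps are tied together in one very large linear system. Preconditioned Krylov methods are the usual tool for such systems, and approximations that are robust in the mesh size and the regularization parameter $\beta$ have been developed in e.g., \cite{PW12,PW13,Zul11,KSZ13,LP22}.

To use many processors, one would like the preconditioner to treat the timesteps concurrently. Diagonalization-based methods achieve this with a circulant or $\alpha$-circulant approximation of the time derivative, which the fast Fourier transform (FFT) splits into stationary problems. For parabolic control this approach is studied in e.g., \cite{WZ20,BSM24,FH24,LW24,FH26}. Bouillon, Samaey, and Meerbergen \cite{BSM24} determine the eigenvalues for self-adjoint operators, and extend the algorithm, but not the analysis, to the non-self-adjoint case. Lin and Wu \cite{LW24} and Fung and Hon \cite{FH26} prove parameter-independent convergence for symmetric operators that are constant in time. For the forward problem, Neum\"uller and Smears \cite{NS19} allow time-dependent self-adjoint operators.

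Heinzelreiter and Pearson \cite{HP24} brought diagonalization to flow control. For the Stokes problem they prove that all but at most $4n_v$ eigenvalues $\eta$ of their preconditioned matrix satisfy
\begin{equation}\label{eq:HP}
|\eta|\in\left[\frac1{\sqrt{12}},\frac{1+\sqrt5}2\right];
\end{equation}
see \cite[Theorem~2]{HP24}. The other eigenvalues are not located, so no mesh-independent convergence rate follows. For the Oseen problem with a stationary wind, \cite[Theorem~1]{HP24} likewise leaves $2n_v$ eigenvalues undetermined. Time-dependent winds, which occur in the Oseen iteration for Navier--Stokes control \cite{LP22}, destroy the Toeplitz structure and are left open in \cite{HP24}.

In this work, we modify the preconditioner so as to remove the outliers and to admit time-dependent winds. We keep the discretization of \cite{HP24}, with control and observation on the whole domain. As in \cite[Theorems~1 and~2]{HP24}, stationary subproblems are solved exactly. Our preconditioners retain the incompressibility constraint and are symmetric positive definite on the discretely divergence-free velocities. We prove the following.
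\begin{itemize}
\item For every stationary wind, \eqref{eq:HP} holds for \emph{all} eigenvalues (Theorem~\ref{thm:stat}).
\item For every time-dependent wind, all eigenvalues have modulus in $[1/(40R),4/3]$ (Theorem~\ref{thm:main}). The number $R$, defined in \eqref{eq:adm}, depends on the wind only through its variation in time. If $\|w(t)-w(t')\|_{L^\infty}\le H|t-t'|^s$ with $0\le s\le1$, and $\nu$ is the viscosity, one may take
\begin{equation}\label{eq:RHolder}
R=\max\Big\{1,\Big(\frac{H\beta^{(2s+1)/4}}{2\sqrt\nu}\Big)^{1/(1+s)}\Big\}.
\end{equation}
An accuracy $\varepsilon$ is reached in $O(R\log(1/\varepsilon))$ parallel rounds of stationary solves.
\item This number of rounds is optimal up to a constant factor, for small timesteps and long enough horizons (Theorem~\ref{thm:lower}). The lower bound is a worst case over the matrices that satisfy our algebraic hypotheses. It applies to linear-span methods with any number of processors, in which each solve involves the wind of one timestep.
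\end{itemize}
The first result adapts to flow problems the approach of \cite{LW24}, which combines the matching strategy of \cite{PW12,PW13} with $\alpha$-circulants. The other two are, to our knowledge, new.

The main construction adds artificial reaction and viscosity of strength proportional to $R$, and then freezes the wind on overlapping time windows. Freezing coefficients under a partition of unity is classical. Damping an operator so that it can be localized is used for the Helmholtz equation in \cite{GSV17}, and time windows for control problems appear in e.g., \cite{Hei05,LV26}. The point here is the balance between the damping, the window length, and the variation of the wind.

Section~\ref{sec:form} sets up the discrete problem and eliminates the pressures. Sections~\ref{sec:stat} and~\ref{sec:time} deal with stationary and time-dependent winds, respectively. The lower bound is proved in Section~\ref{sec:lower}, and Section~\ref{sec:concl} concludes.

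\section{Problem formulation}\label{sec:form}
On a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d=2,3$, we minimize
\[
\frac12\int_0^T\|v-v_d\|_{L^2(\Omega)}^2\,\mathrm dt+\frac\beta2\int_0^T\|u\|_{L^2(\Omega)}^2\,\mathrm dt
\]
subject to
\[
\frac{\partial v}{\partial t}-\nu\Delta v+w(x,t)\cdot\nabla v+\nabla p=u+f,\qquad \nabla\cdot v=0,
\]
with Dirichlet and initial data for $v$. The wind $w$ is bounded and divergence-free, and $w=0$ gives the Stokes problem. The adjoint velocity and pressure are denoted by $\lambda$ and $\mu$, and the control is eliminated through $\beta u=\lambda$.

\subsection{Discretization}
We use stable finite elements in space and the backward Euler method with timestep $\tau=T/n_t$. Put $n=n_t-1$ and $\gamma=\beta^{-1/2}$. Let $\mathbf M,\mathbf K\in\mathbb R^{n_v\times n_v}$ be the velocity mass and stiffness matrices, and $\mathbf B\in\mathbb R^{n_p\times n_v}$ the divergence matrix with the constant pressure removed. Let $\mathbf N_k$ represent the convection form
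\begin{equation}\label{eq:conv}
\tfrac12\big[(w_k\cdot\nabla v,v')-(w_k\cdot\nabla v',v)\big],\qquad w_k=w(\cdot,k\tau).
\end{equation}
Except where we convert a bound on $w$ into a bound on matrices, we only use the following hypotheses:
\begin{equation}\label{eq:hyp}
\mathbf M=\mathbf M^T\succ0,\quad \mathbf K=\mathbf K^T\succeq0,\quad \operatorname{rank}\mathbf B=n_p<n_v,\quad \mathbf N_k+\mathbf N_k^T\succeq0 .
\end{equation}
In particular, $\mathbf N_k$ may include a positive semi-definite stabilization term.

Let $E$ be the lower bidiagonal matrix with $1$ on the diagonal and $-1$ below it. We substitute $\gamma^{1/2}(v,p)$ for $(v,p)$ and $\gamma^{-1/2}(\lambda,\mu)$ for $(\lambda,\mu)$, scale the equations symmetrically, and divide by $\tau$. In the ordering $(v,\lambda,\mu,p)$, the all-at-once matrix of \cite{HP24}, with the wind allowed to depend on $k$, becomes
\[
\mathcal A=\begin{pmatrix}\mathbf\Phi&\Psi^T\\ \Psi&0\end{pmatrix},\qquad
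\mathbf\Phi=\begin{pmatrix}\gamma I_n\otimes\mathbf M&\mathbf T^T\\ \mathbf T&-\gamma I_n\otimes\mathbf M\end{pmatrix},\qquad \Psi=I_{2n}\otimes\mathbf B,
\]
where $\mathbf T=\tau^{-1}E\otimes\mathbf M+\diag(\nu\mathbf K+\mathbf N_k)_{k=1}^n$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. For a vector $y$ made of any number of spatial blocks $y_k$, we put $\|y\|_S^2=\sum_ky_k^TSy_k$. The induced matrix norm is also denoted by $\|\cdot\|_S$.

\subsection{Saddle-point systems}
Let the columns of $Z$ form an $\mathbf M$-orthonormal basis of $\ker\mathbf B$, and put $\mathcal Z=I_{2n}\otimes Z$. The reduced matrices are
\[
K=Z^T\mathbf KZ,\qquad N_k=Z^T\mathbf N_kZ,\qquad W=\gamma I+\nu K,
\]
and
\[
\Phi=\mathcal Z^T\mathbf\Phi\mathcal Z=\begin{pmatrix}\gamma I&\mathcal T^T\\ \mathcal T&-\gamma I\end{pmatrix},\qquad
\mathcal T=\tau^{-1}E\otimes I+\diag(\nu K+N_k)_{k=1}^n .
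\]
Since $E+E^T\succeq0$, we have
\begin{equation}\label{eq:accr}
y^T\mathcal Ty\ge y^T(I_n\otimes\nu K)y\ge0\qquad\text{for all }y .
\end{equation}
Given a symmetric positive definite approximation $\Pi$ of the action of $|\Phi|^{-1}$, and any right inverse $\Psi^+$ of $\Psi$ that acts on each timestep separately, Algorithm~\ref{alg:P} defines a preconditioner $\mathcal P$ for $\mathcal A$. This is a standard null-space construction, cf.~\cite{KGW00,GOR14}.

\begin{algorithm}[t]
\begin{algorithmic}
\Function{$\mathcal P^{-1}$}{$r_1,r_2$}
\State $x_1\gets\Psi^+r_2$
\State $x\gets x_1+\mathcal Z\Pi\mathcal Z^T(r_1-\mathbf\Phi x_1)$
\State $\xi\gets(\Psi^+)^T(r_1-\mathbf\Phi x)$
\State \Return $(x,\xi)$
\EndFunction
\end{algorithmic}
\caption{Preconditioner for the all-at-once system, given $\Pi$}
\label{alg:P}
\end{algorithm}

\begin{lemma}\label{lem:null}
The eigenvalues of $\mathcal P^{-1}\mathcal A$ are those of $\Pi\Phi$, together with $4nn_p$ eigenvalues equal to $1$.
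\end{lemma}
\begin{proof}
Write $x=x_1+\mathcal Zy$ with $x_1=\Psi^+\Psi x$, and let $\xi$ collect the pressures. Because $\mathcal Z^T\Psi^T=0$ and $(\Psi^+)^T\Psi^T=I$, the matrix $\mathcal P^{-1}\mathcal A$ acts as
\[
(x_1,y,\xi)\mapsto\big(x_1,\ \Pi\Phi y,\ \xi+(\Psi^+)^T\mathbf\Phi\mathcal Z(y-\Pi\Phi y)\big).
\]
This map is block triangular.
\end{proof}

To solve the system, one performs the first and last steps of Algorithm~\ref{alg:P} once. In between, one applies MINRES to the reduced system $\Phi x=b$, with $\Pi$ as the inverse of the preconditioner.

Both of our choices of $\Pi$ have the same form. Let $S$ be a symmetric positive definite spatial matrix, $\mathcal S=I_n\otimes S$, and let $\mathcal G$ be an approximate inverse of the damped operator $\mathcal F=\mathcal T+\mathcal S$. We set
\begin{equation}\label{eq:Pi}
\Pi=\diag\big(\mathcal S^{-1},\ \mathcal G^T\mathcal S\mathcal G\big).
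\end{equation}
Put $\Tt=\mathcal S^{-1/2}\mathcal T\mathcal S^{-1/2}$, $\Gamma=\gamma\mathcal S^{-1}$, and $G=\mathcal S^{1/2}\mathcal G\mathcal S^{1/2}$. Then $\Pi=Y^TY$ with $Y=\diag(\mathcal S^{-1/2},G\mathcal S^{-1/2})$. For invertible $\mathcal G$, the matrix $\Pi\Phi$ is therefore similar to
\begin{equation}\label{eq:K}
\mathcal K=Y\Phi Y^T=\begin{pmatrix}\Gamma&(G\Tt)^T\\ G\Tt&-G\Gamma G^T\end{pmatrix}.
\end{equation}
We also record that
\begin{equation}\label{eq:GF}
G(I+\Tt)=\mathcal S^{1/2}\mathcal G\mathcal F\mathcal S^{-1/2}.
\end{equation}

\section{Preconditioner for stationary winds}\label{sec:stat}

\subsection{Block diagonalization with FFT}
Let $C_\alpha=E-\alpha e_1e_r^T\in\mathbb R^{r\times r}$ with $0<\alpha\le1$. The choice $\alpha=1$ gives the circulant matrix of \cite{HP24}. For a spatial matrix $\bar N$ with $\bar N+\bar N^T\succeq0$, consider
\begin{equation}\label{eq:Falpha}
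F_\alpha=\tau^{-1}C_\alpha\otimes I+I_r\otimes(\nu K+\bar N+S).
\end{equation}
Scaling the $k$th timestep by $\alpha^{(k-1)/r}$ and applying the FFT diagonalizes $C_\alpha$. Its eigenvalues are $d_j=1-\alpha^{1/r}e^{2\pi\mathrm ij/r}$. A solve with $F_\alpha$ thus splits into $r$ independent stationary problems.

The basis $Z$ is never needed. If $\bar N=Z^T\bar{\mathbf N}Z$ and $S=Z^T\mathbf SZ$, then $Z(\tau^{-1}d_jI+\nu K+\bar N+S)^{-1}Z^Tf$ is the velocity part of the solution of the shifted Oseen system
\begin{equation}\label{eq:block}
\begin{pmatrix}\tau^{-1}d_j\mathbf M+\nu\mathbf K+\bar{\mathbf N}+\mathbf S&\mathbf B^T\\ \mathbf B&0\end{pmatrix}\begin{pmatrix}v\\p\end{pmatrix}=\begin{pmatrix}f\\0\end{pmatrix}.
\end{equation}
The next energy estimate shows why $\alpha$ should be of order $\sqrt\tau$. This scaling goes back to Lin and Ng \cite{LN21}.

\begin{lemma}\label{lem:alpha}
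The matrix $F_\alpha$ is invertible, and $\|F_\alpha^{-1}f\|_S\le\|f\|_{S^{-1}}$ for all $f$. If $\alpha<1$, then for every spatial vector $z$,
\[
\big\|F_\alpha^{-1}(\tau^{-1}e_1\otimes z)\big\|_S\le\frac{|z|}{\sqrt{2\tau(1-\alpha^2)}} .
\]
\end{lemma}
\begin{proof}
We have
\[
y^T(C_\alpha\otimes I)y=\frac12\Big(|y_1|^2+|y_r|^2+\sum_{k<r}|y_{k+1}-y_k|^2\Big)-\alpha y_1^Ty_r\ge\frac{1-\alpha^2}2|y_1|^2 .
\]
Hence $y^TF_\alpha y\ge\|y\|_S^2+(1-\alpha^2)|y_1|^2/(2\tau)$, which gives invertibility and the first bound. If $F_\alpha y=\tau^{-1}e_1\otimes z$, then
\[
\|y\|_S^2\le\frac1\tau\Big(|y_1||z|-\frac{1-\alpha^2}2|y_1|^2\Big)\le\frac{|z|^2}{2\tau(1-\alpha^2)} .\qedhere
\]
\end{proof}

\subsection{Eigenvalue bounds}
Suppose that $N_k=\bar N$ for all $k$. In \eqref{eq:Pi} and \eqref{eq:Falpha} we take
\begin{equation}\label{eq:statchoice}
r=n,\qquad S=\gamma I,\qquad \alpha=\min\big\{\tfrac12,\tfrac1{13}\sqrt{\gamma\tau}\big\},\qquad \mathcal G=\tfrac{15}{16}F_\alpha^{-1}.
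\end{equation}

\begin{theorem}\label{thm:stat}
Assume \eqref{eq:hyp} and let the wind be stationary. With the choice \eqref{eq:statchoice}, all $2(n_t-1)(n_v+n_p)$ eigenvalues of $\mathcal P^{-1}\mathcal A$ lie in
\[
\left[-1,-\frac1{\sqrt{12}}\right]\cup\left[1,\frac{1+\sqrt5}2\right].
\]
\end{theorem}
\begin{proof}
Since $(\mathcal F-F_\alpha)v=\tau^{-1}e_1\otimes\alpha v_n$, Lemma~\ref{lem:alpha} gives
\[
\|I-F_\alpha^{-1}\mathcal F\|\le\frac{\alpha}{\sqrt{2\gamma\tau(1-\alpha^2)}}\le\frac1{13\sqrt{3/2}}<\frac1{15}.
\]
By \eqref{eq:GF}, the singular values of $G(I+\Tt)$ lie in $[7/8,1]$. By \eqref{eq:accr}, we have the matching inequalities of \cite{PW13},
\[
\tfrac12(I+\Tt)(I+\Tt)^T\preceq I+\Tt\Tt^T\preceq(I+\Tt)(I+\Tt)^T .
\]
Thus the eigenvalues of $G(I+\Tt\Tt^T)G^T$ lie in $[49/128,1]$.

Here $\Gamma=I$. Let $\eta\ne1$ be an eigenvalue of $\mathcal K$ with eigenvector $(x,y)$. The first block row gives $x=(G\Tt)^Ty/(\eta-1)$, so we may normalize $|y|=1$. Put $a=|(G\Tt)^Ty|^2$ and $c=|G^Ty|^2$, so that $a+c\in[49/128,1]$. Testing the second block row with $y$ gives $(\eta+c)(\eta-1)=a$, that is,
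\[
\eta^2-(1-c)\eta=a+c .
\]
In particular $\eta\ne0$. If $\eta>0$, the first form gives $\eta\ge1$, and the second gives $\eta^2-\eta\le1$. If $\eta<0$, the second form gives $\eta^2\le1$ and $\eta^2+|\eta|\ge49/128>1/12+1/\sqrt{12}$. Lemma~\ref{lem:null} completes the proof.
\end{proof}

\section{Preconditioner for time-dependent winds}\label{sec:time}
When $N_k$ varies with $k$, no single block of the form \eqref{eq:Falpha} approximates $\mathcal F$. We therefore increase the damping $S$. This shortens the memory of $\mathcal F$, so that the wind only has to be frozen on short windows. It also makes the error of freezing smaller relative to $\mathcal F$.

\subsection{Variation of the wind}
For a spatial matrix $N$, let $\tn N=\|W^{-1/2}NW^{-1/2}\|$. We call $R\ge1$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\tn{N_k-N_l}\le R\qquad\text{whenever}\qquad|k-l|\,\tau\le\sqrt\beta/R .
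\end{equation}
Every $R\ge1$ with $R>\sqrt\beta/\tau$ is admissible. For a stationary wind of any size, $R=1$ is admissible.

For the form \eqref{eq:conv}, the Cauchy--Schwarz inequality gives
\[
\sqrt{\gamma\nu}\,\big(\|\nabla v\|_{L^2}\|v'\|_{L^2}+\|v\|_{L^2}\|\nabla v'\|_{L^2}\big)\le\|v\|_W\|v'\|_W ,
\]
and hence
\[
\tn{N_k-N_l}\le\frac{\beta^{1/4}}{2\sqrt\nu}\,\|w_k-w_l\|_{L^\infty}.
\]
If $\|w(t)-w(t')\|_{L^\infty}\le H|t-t'|^s$ with $0\le s\le1$, it follows that
\begin{equation}\label{eq:holder}
\tn{N_k-N_l}\le\varrho\,(\gamma\tau|k-l|)^s,\qquad\varrho=\frac{H\beta^{(2s+1)/4}}{2\sqrt\nu}.
\end{equation}
Condition \eqref{eq:holder} makes $R=\max\{1,\varrho^{1/(1+s)}\}$ admissible, which is \eqref{eq:RHolder}.

\subsection{Block diagonalization on time windows}
Fix an admissible $R$ and put
\begin{equation}\label{eq:choice}
S=12R\,W,\qquad q=\Big\lfloor\frac1{R\gamma\tau}\Big\rfloor+1,\qquad\alpha=\min\big\{\tfrac12,\tfrac18\sqrt{R\gamma\tau}\big\}.
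\end{equation}
For $i=0,\dots,\lceil n/q\rceil$, define the window and the cut-off function
\[
I_i=\{k\in\{1,\dots,n\}: (i-1)q<k\le(i+1)q\},\qquad
\chi_i(k)=\begin{cases}\cos\dfrac{\pi(k-iq)}{2q}&\text{if }|k-iq|<q,\\[1mm]0&\text{otherwise.}\end{cases}
\]
Each timestep belongs to exactly two windows. For $iq\le k\le(i+1)q$, the pair $(\chi_i(k),\chi_{i+1}(k))$ is the point of the unit circle with angle $\pi(k-iq)/(2q)$, and the other cut-offs vanish. Therefore
\begin{equation}\label{eq:pou}
\sum_i\chi_i(k)^2=1,\qquad\sum_i\big(\chi_i(k)-\chi_i(k-1)\big)^2\le\frac{\pi^2}{4q^2}\qquad(1\le k\le n).
\end{equation}
Let $\bar N_i=N_{k_i}$, where $k_i$ is the index in $\{1,\dots,n\}$ closest to $iq$. Since $(q-1)\tau\le\sqrt\beta/R$, admissibility gives
\begin{equation}\label{eq:frozen}
\tn{\bar N_i-N_k}\le R\qquad\text{for all }k\in I_i\text{ with }\chi_i(k)\ne0 .
\end{equation}
Let $F_i$ be the matrix \eqref{eq:Falpha} with $r=|I_i|$ and $\bar N=\bar N_i$. Let $X_i$ map $v$ to $(\chi_i(k)v_k)_{k\in I_i}$. We use \eqref{eq:Pi} with
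\begin{equation}\label{eq:G}
\mathcal G=\sum_iX_i^TF_i^{-1}X_i .
\end{equation}
Applying $\mathcal G$ or $\mathcal G^T$ takes $2n$ independent solves of the type \eqref{eq:block}, and $O(n_vn\log(n+1))$ further operations. Applying $\mathcal S^{-1}$ takes $n$ independent generalized Stokes solves. Thus $\Pi$ requires two consecutive batches of stationary solves, however large $n$ and $R$ are.

\subsection{Eigenvalue bounds}
We first show that $\mathcal G$ is a good approximate inverse of the damped operator.

\begin{lemma}\label{lem:loc}
With \eqref{eq:choice} and \eqref{eq:G}, we have $\|G\|\le1$ and $\|I-\mathcal G\mathcal F\|_S\le1/4$. In particular, $\mathcal G$ is invertible.
\end{lemma}
\begin{proof}
By \eqref{eq:pou}, $\sum_iX_i^TX_i=I$. As the $X_i$ act only on the time index, this implies
\begin{equation}\label{eq:frame}
\Big\|\sum_iX_i^Ty_i\Big\|_S^2\le\sum_i\|y_i\|_S^2,\qquad\sum_i\|X_if\|_{S^{-1}}^2=\|f\|_{S^{-1}}^2 .
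\end{equation}
With Lemma~\ref{lem:alpha} we obtain $\|\mathcal Gf\|_S\le\|f\|_{S^{-1}}$, that is, $\|G\|\le1$.

Next,
\[
(I-\mathcal G\mathcal F)v=\sum_iX_i^TF_i^{-1}(F_iX_i-X_i\mathcal F)v .
\]
Let $l_i=\max I_i$ and $v_0=0$. Then $(F_iX_i-X_i\mathcal F)v=f_i'+f_i''+f_i'''$, where for $k\in I_i$,
\[
(f_i')_k=\frac{\chi_i(k)-\chi_i(k-1)}\tau\,v_{k-1},\qquad
(f_i'')_k=\chi_i(k)(\bar N_i-N_k)v_k,
\]
and $f_i'''=-\tau^{-1}e_1\otimes\alpha\chi_i(l_i)v_{l_i}$. The formula for $f_i'$ is also valid at $k=\min I_i$, because there either $k=1$ or $\chi_i(k-1)=0$.

Since $S\succeq12R\gamma I$ and $1/(q\tau)<R\gamma$, the bound \eqref{eq:pou} gives
\[
\Big(\sum_i\|f_i'\|_{S^{-1}}^2\Big)^{1/2}\le\frac{\pi}{2q\tau}\cdot\frac{\|v\|_S}{12R\gamma}\le\frac\pi{24}\|v\|_S .
\]
By \eqref{eq:frozen} and $S=12RW$,
\[
\Big(\sum_i\|f_i''\|_{S^{-1}}^2\Big)^{1/2}\le\frac1{12}\|v\|_S .
\]
Finally, $\chi_i(l_i)=0$ unless $l_i=n$. The second part of Lemma~\ref{lem:alpha} therefore gives
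\[
\Big(\sum_i\|F_i^{-1}f_i'''\|_S^2\Big)^{1/2}\le\frac{\alpha|v_n|}{\sqrt{2\tau(1-\alpha^2)}}\le\frac{\alpha\|v\|_S}{\sqrt{18R\gamma\tau}}\le\frac{\|v\|_S}{8\sqrt{18}} .
\]
We apply the first part of Lemma~\ref{lem:alpha} to $f_i'$ and $f_i''$, and then use \eqref{eq:frame}. The claim follows from $\pi/24+1/12+1/(8\sqrt{18})<1/4$.
\end{proof}

The proof shows that $\alpha=1$ may be used on all windows except the two that contain the last timestep. It also uses only \eqref{eq:frozen} and $\bar N_i+\bar N_i^T\succeq0$. So if $R\ge\max_k\tn{N_k}$, one may take $\bar N_i=0$, and all subproblems are then shifted Stokes problems.

The second lemma bounds the price of the damping, which turns out to be linear in $R$.

\begin{lemma}\label{lem:damp}
Let $S=\sigma W$ with $\sigma\ge12$, and let $\mathcal K_0$ be the matrix \eqref{eq:K} for the exact inverse $\mathcal G=\mathcal F^{-1}$. Then $\|\mathcal K_0^{-1}\|\le1.8\,\sigma$.
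\end{lemma}
\begin{proof}
For $x=(v,\lambda)$ we use the familiar test vector $x'=(v+\lambda,v-\lambda)$, cf.~\cite{Zul11}. By \eqref{eq:accr},
\[
x'^T\Phi x=\gamma|v|^2+\gamma|\lambda|^2+v^T\mathcal Tv+\lambda^T\mathcal T\lambda\ge\|x\|_W^2 .
\]
Since $\|x'\|_W=\sqrt2\|x\|_W$, this gives $\|x\|_W\le\sqrt2\|\Phi x\|_{W^{-1}}$. Consequently
\[
\widetilde\Phi=\begin{pmatrix}\Gamma&\Tt^T\\ \Tt&-\Gamma\end{pmatrix}\qquad\text{satisfies}\qquad\|\widetilde\Phi^{-1}\|\le\sqrt2\,\sigma .
\]
We have $\mathcal K_0^{-1}=D^T\widetilde\Phi^{-1}D$ with $D=\diag(I,I+\Tt)$. The unbounded matrix $\Tt$ is removed from $D$ by the identity
\[
D=U+\widetilde\Phi\begin{pmatrix}0&I\\0&0\end{pmatrix},\qquad U=\begin{pmatrix}I&-\Gamma\\0&I\end{pmatrix}.
\]
Multiplying out yields
\[
\mathcal K_0^{-1}=U^T\widetilde\Phi^{-1}U+\begin{pmatrix}0&I\\I&-\Gamma\end{pmatrix}.
\]
As $\|\Gamma\|\le1/\sigma\le1/12$, we obtain $\|\mathcal K_0^{-1}\|\le\sqrt2\,\sigma(13/12)^2+13/12\le1.8\,\sigma$.
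\end{proof}

Combining the two lemmas gives our main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:hyp}, let $R$ be admissible, and define $\mathcal P$ by Algorithm~\ref{alg:P}, \eqref{eq:Pi}, \eqref{eq:choice}, and \eqref{eq:G}. Then all $2(n_t-1)(n_v+n_p)$ eigenvalues $\eta$ of $\mathcal P^{-1}\mathcal A$ are real and satisfy
\[
\frac1{40R}\le|\eta|\le\frac43 .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:null}, it suffices to consider the symmetric matrix $\mathcal K$. By \eqref{eq:GF} and Lemma~\ref{lem:loc},
\[
G=(I-\Delta)(I+\Tt)^{-1}\qquad\text{with}\qquad\|\Delta\|\le\tfrac14 .
\]
By \eqref{eq:accr}, $|(I+\Tt)y|\ge|\Tt y|$ for all $y$. Hence $(I+\Tt)^{-1}\Tt=\Tt(I+\Tt)^{-1}$ has norm at most $1$, and $\|G\Tt\|\le5/4$. Both diagonal blocks in \eqref{eq:K} have norm at most $1/12$, because $\|G\|\le1$. Thus $\|\mathcal K\|\le5/4+1/12=4/3$.

Moreover, $\mathcal K=\diag(I,I-\Delta)\,\mathcal K_0\,\diag(I,I-\Delta)^T$. Lemma~\ref{lem:damp} with $\sigma=12R$ gives
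\[
\|\mathcal K^{-1}\|\le(4/3)^2\cdot1.8\cdot12R\le40R .\qedhere
\]
\end{proof}

Since there are no outliers, a convergence rate follows. We state it in a norm that does not depend on the preconditioner.

\begin{corollary}\label{cor:minres}
Under the assumptions of Theorem~\ref{thm:main}, the MINRES iterates $x^{(j)}$ for $\Phi x=b$, started from zero, satisfy
\[
\|x-x^{(j)}\|_W\le7\exp\Big(-\frac{j-1}{54R}\Big)\|b\|_{W^{-1}} .
\]
\end{corollary}
\begin{proof}
Let $r^{(j)}=b-\Phi x^{(j)}$. For a symmetric matrix with condition number at most $\kappa$, MINRES reduces the residual by at least the factor $2\big((\kappa-1)/(\kappa+1)\big)^{\lfloor j/2\rfloor}$ in $j$ steps \cite[Section~3.1]{Gre97}. With $\kappa=54R$ this gives $|Yr^{(j)}|\le2e^{-(j-1)/(54R)}|Yb|$.

Now $x-x^{(j)}=Y^T\mathcal K^{-1}Yr^{(j)}$. Since $\|G\|\le1$, we have $|Yb|\le\|b\|_{S^{-1}}$ and $\|Y^Ty\|_S\le|y|$. Therefore
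\[
\|x-x^{(j)}\|_S\le80R\,e^{-(j-1)/(54R)}\|b\|_{S^{-1}} ,
\]
and it remains to insert $S=12RW$.
\end{proof}

For a wind that is Lipschitz in time, \eqref{eq:RHolder} shows that $O\big((1+H^{1/2}\beta^{3/8}\nu^{-1/4})\log(1/\varepsilon)\big)$ iterations suffice for
\begin{equation}\label{eq:target}
\|x-x^{(j)}\|_W\le\varepsilon\|b\|_{W^{-1}},\qquad 0<\varepsilon\le\tfrac12 .
\end{equation}
This count does not depend on the mesh, the timestep, the horizon, or the size of the wind.

\section{A matching lower bound}\label{sec:lower}
We now ask whether a different method could need fewer consecutive batches of stationary solves. Let $\mathfrak A_k$ be the complex algebra generated by $I$, $K$, $N_k$, and $N_k^T$. It contains all products and shifted solves with the wind of timestep $k$. It also contains the blocks of the inverse of any reduced stationary control problem with that wind, because the inverse of a matrix is a polynomial in that matrix.

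Let $\mathcal U_0$ be the span of the spatial blocks of $b$, and let
\[
\mathcal U_{j+1}=\operatorname{span}\{Au: u\in\mathcal U_j,\ A\in\mathfrak A_k,\ 1\le k\le n\}.
\]
We say that a method uses at most $j$ \emph{rounds} if all spatial blocks of its output lie in $\mathcal U_j$. In this model the number of processors is unlimited, and transforms in time and linear combinations are free. The method of Corollary~\ref{cor:minres} uses at most $3j+2$ rounds for $j$ iterations, hence $O(R\log(1/\varepsilon))$ rounds for \eqref{eq:target}.

The proof below follows the chain principle familiar from lower bounds in optimization \cite{Nem92,Nem94}: each round uncovers at most one new direction. We build a chain that the optimally controlled flow traverses with little loss.

\begin{theorem}\label{thm:lower}
Let $\beta,\nu>0$, $R\ge1$, and $0<\varepsilon<1/20$. Suppose that
\[
\tau\le\frac{\sqrt\beta}{4R^2},\qquad T\ge\sqrt\beta\,\Big(3+\frac12\log\frac1\varepsilon\Big).
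\]
Then there are matrices satisfying \eqref{eq:hyp}, with skew-symmetric $\mathbf N_k$ and
\begin{equation}\label{eq:lip}
\tn{N_k-N_l}\le R\min\{1,R\gamma\tau|k-l|\},
\end{equation}
and a right-hand side $b$, such that every method achieving \eqref{eq:target} uses at least
\[
\frac R{20}\log\frac1{20\varepsilon}-1
\]
rounds.
\end{theorem}

By \eqref{eq:lip}, the number $R$ is admissible, and the matrix bound in \eqref{eq:holder} holds with $\varrho=R^{1+s}$ for every $s\in[0,1]$. So the exponent $1/(1+s)$ is sharp in each of these classes of matrices.

\begin{proof}
Let $m$ be the largest integer below $\frac R{20}\log\frac1{20\varepsilon}$. We show that $m$ rounds are needed, and may assume $m\ge1$. Put
\[
g=\gamma\tau\le\frac1{4R^2},\qquad k_0=\lceil1/g\rceil,\qquad q=\lceil4/(Rg)\rceil .
\]
Then $gk_0\le5/4$ and $16\le q\le17/(4Rg)$. The assumption on $T$ gives $2k_0+2qm\le n$, since
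\[
g(2k_0+2qm)\le\frac52+\frac{17m}{2R}\le\frac52+\frac12\log\frac1\varepsilon\le\gamma T-g=gn .
\]

First, we define the matrices. We prescribe them in reduced form; appending one velocity unknown that $\mathbf B$ constrains to vanish gives a system satisfying \eqref{eq:hyp}. Let $u_0,\dots,u_m$ be the standard basis of $\mathbb R^{m+1}$, and take $\nu K=\gamma I$, so that $W=2\gamma I$. For $1\le i\le m$, the $i$th \emph{stage} consists of the timesteps $k=k_0+2q(i-1)+l$ with $1\le l\le2q$. On it we set
\[
\theta_k=\frac\pi{2q^2}\min\{l,2q-l\},\qquad N_k=\frac{1+g}\tau\tan\theta_k\,\big(u_{i-1}u_i^T-u_iu_{i-1}^T\big).
\]
Outside the stages, $\theta_k=0$ and $N_k=0$. The angles of each stage sum to $\pi/2$, are at most $\pi/(2q)$, and vanish at its last step. The tangent has derivative at most $2$ on $[0,\pi/4]$, and $(1+g)\pi/2\le2$. Hence
\[
\tn{N_k}\le\frac2{gq}\le\frac R2,\qquad\tn{N_k-N_{k-1}}\le\frac2{gq^2}\le R^2g,
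\]
which proves \eqref{eq:lip}.

Next, we reduce the control problem to a scalar one. Put $\omega_k=u_0$ for $0\le k\le k_0$, and $\omega_k=u_m$ after the last stage. In stage $i$, put $\omega_k=\cos\psi_k\,u_{i-1}+\sin\psi_k\,u_i$, where $\psi_k$ is the sum of the angles of that stage up to and including $\theta_k$. Let
\[
A_k=I+\tau(\nu K+N_k),\qquad a_k=(1+g)/\cos\theta_k .
\]
On the plane of stage $i$, the matrix $A_k$ is $a_k$ times the rotation by $-\theta_k$. Outside the stages, $A_k=a_kI$. So for all $k$,
\[
A_k\omega_k=a_k\omega_{k-1},\qquad A_k^T\omega_{k-1}=a_k\omega_k .
\]
Take $x=(v,\lambda)$ with $v_k=y_k\omega_k$ and $\lambda_k=-z_k\omega_{k-1}$, for scalars $y_k,z_k$ with $y_0=z_{n+1}=0$. The two blocks of $b=\Phi x$ at timestep $k$ are
\begin{equation}\label{eq:scalar}
\tau^{-1}(gy_k-a_kz_k+z_{k+1})\,\omega_k,\qquad\tau^{-1}(a_ky_k-y_{k-1}+gz_k)\,\omega_{k-1}.
\end{equation}

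We now choose the scalars so that $b$ vanishes for $k>k_0$. Define the Riccati sequence
\[
c_n=0,\qquad c_{k-1}=\frac{g+c_k}{a_k^2+g(g+c_k)} .
\]
Since $a_k\ge1+g$, backward induction gives $0\le c_k\le1$. For $1\le k\le k_0$, put $y_k=k/k_0$ and $z_k=c_{k_0}$. For $k>k_0$, put
\[
y_k=\frac{y_{k-1}}{a_k+g(g+c_k)/a_k},\qquad z_k=c_{k-1}y_{k-1}=\frac{g+c_k}{a_k}\,y_k .
\]
Then both expressions in \eqref{eq:scalar} vanish for $k>k_0$. For $k\le k_0$ they equal
\[
\gamma(y_k-c_{k_0})\,u_0\qquad\text{and}\qquad\big((k_0\tau)^{-1}+\gamma y_k+\gamma c_{k_0}\big)u_0 ,
\]
whose norms are at most $\gamma$ and $3\gamma$. Thus
\begin{equation}\label{eq:b}
\mathcal U_0=\operatorname{span}\{u_0\},\qquad\|b\|_{W^{-1}}^2\le5\gamma k_0 .
\end{equation}

The solution decays slowly along the chain. Indeed, $1/\cos\theta\le e^{\theta^2}$ on $[0,\pi/4]$, so for $k>k_0$,
\[
\frac{y_{k-1}}{y_k}\le a_k+g\le\frac{1+2g}{\cos\theta_k}\le e^{2g+\theta_k^2}.
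\]
Over one stage these exponents sum to at most
\[
4gq+\frac{\pi^2}{4q}\le\frac{17}R+Rg\le\frac{18}R .
\]
As $y_{k_0}=1$ and $2gk_0\le5/2$, on each of the $k_0$ timesteps following the last stage we have
\begin{equation}\label{eq:tail}
v_k=y_ku_m,\qquad y_k\ge e^{-5/2}e^{-18m/R}.
\end{equation}

Finally, each $\mathfrak A_k$ is contained in the algebra generated by $I$ and a single matrix $u_{i-1}u_i^T-u_iu_{i-1}^T$. All elements of that algebra are tridiagonal, so $\mathcal U_j\subseteq\operatorname{span}\{u_0,\dots,u_j\}$. An output $\hat x$ obtained in fewer than $m$ rounds thus has no component along $u_m$. By \eqref{eq:b} and \eqref{eq:tail},
\[
\frac{\|x-\hat x\|_W}{\|b\|_{W^{-1}}}\ge\sqrt{\frac{2\gamma k_0}{5\gamma k_0}}\;e^{-5/2}e^{-18m/R}\ge\frac1{20}e^{-20m/R}>\varepsilon .\qedhere
\]
\end{proof}

The matrices in this proof are not claimed to come from a finite element discretization. Theorem~\ref{thm:lower} therefore does not exclude faster methods that use the geometry of the flow, such as its characteristics. Nor does it cover solves that combine the winds of different timesteps in one matrix.

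\section{Conclusion}\label{sec:concl}
We have constructed diagonalization-based preconditioners for Stokes and Oseen control for which, with exact stationary solves, every eigenvalue is bounded. For stationary winds the intervals of \cite{HP24} hold without outliers. For time-dependent winds, the number of parallel rounds is governed by the single number $R$ in \eqref{eq:adm}. Within the model and the parameter range of Section~\ref{sec:lower}, this dependence is optimal up to a constant factor.

Our results are theoretical, and we have neither tuned the constants nor run numerical experiments. Natural next steps are to analyze inexact solves of \eqref{eq:block}, and to include the additional terms that Newton's method produces for Navier--Stokes control.

\end{document}
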